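\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\NN}{\mathcal N}

\begin{document}

\title{Change in the mean in the domain of attraction of a stable law:\\ limit theorems for the maximal Welch statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf Abstract.} We study the maximum of Welch's two-sample statistic over all possible times of a change, when there is no change and the observations are attracted to a stable law of index $\alpha<2$. For $1<\alpha<2$ we prove a Darling--Erd\H{o}s theorem, with new norming constants, for every continuous law in the domain of attraction. The test that uses the constants of the normal case has asymptotic size $0$ or $1$, according as the skewness of the tails is below or above an explicit threshold. For $\alpha<1$ the statistic converges without norming. For tails of order $1/y$ it diverges, but its limit is not an extreme value law. With $\NN$ standard normal, the limit is $|\NN|$ if the tails are unbalanced, and it is $\log|\NN|$ for the Cauchy law and laws close to it. In the latter case the statistic grows like $(2\log\log n/\log\log\log n)^{1/2}$.
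\end{minipage}
\end{center}

\section{Introduction and main results}

Let $X$ be a random variable with a continuous distribution function, and let $X_1,\dots,X_n$ be independent observations, listed in the order in which they were taken. Consider testing
\[
H_0:\ \text{each of } X_1,\dots,X_n \text{ is distributed as } X
\]
against
\[
H_A:\ \text{for some } 1\le k^*<n \text{ and } \Delta\ne0,\quad X_i\stackrel{d}{=}X+\Delta I(i>k^*),\quad 1\le i\le n .
\]
When $E|X|<\infty$, this is a problem of at most one change in the mean. Put $S_k=\sum_{i\le k}X_i$, $V_k^2=\sum_{i\le k}X_i^2$, and write
\[
\bar X_k=\frac{S_k}{k},\quad \bar X_k'=\frac{S_n-S_k}{n-k},\quad
D_k=\frac{\sum_{i\le k}(X_i-\bar X_k)^2}{k(k-1)},\quad
D_k'=\frac{\sum_{k<i\le n}(X_i-\bar X'_k)^2}{(n-k)(n-k-1)} .
\]
Cs\"org\H{o} and Hu (2013) proposed the maximal Welch statistic
\begin{equation}\label{T}
T_n=\max_{2\le k\le n-2}T_{k,n},\qquad T_{k,n}=\frac{\bar X_k-\bar X_k'}{(D_k+D_k')^{1/2}},
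\end{equation}
for observations whose variance may be infinite. Their result is of the type of Darling and Erd\H{o}s (1956): {\it under $H_0$, if $EX^2\log\log(|X|+e)<\infty$, or if $X$ is in the domain of attraction of the normal law and its truncated variance is smooth and of at most logarithmic growth in a sense that they specify, then}
\begin{equation}\label{CH}
\lim_{n\to\infty}P\big(a(n)T_n\le t+b(n)\big)=\exp(-e^{-t}),\qquad t\in\mathbb R,
\end{equation}
{\it where $a(n)=(2\log\log n)^{1/2}$ and $b(n)=2\log\log n+\frac12\log\log\log n-\frac12\log\pi$.} The proof rests on a Gaussian approximation, as does the theorem of Cs\"org\H{o}, Szyszkowicz and Wang (2003) for $\max_{k\le n}S_k/V_k$.

Since $T_n$ was designed for infinite variance, it is natural to ask what it does for the most familiar laws of that kind, those attracted to a non-normal stable law. We thus assume that, for some $0<\alpha<2$ and $p=1-q\in[0,1]$,
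\begin{equation}\label{RV}
H(y):=P(|X|>y)\ \text{ is regularly varying with index }-\alpha,\qquad \lim_{y\to\infty}\frac{P(X>y)}{H(y)}=p .
\end{equation}

Under (\ref{RV}) and the usual centering conditions, Logan, Mallows, Rice and Shepp (1973) found the limit law of $S_n/V_n$, and Cs\"org\H{o} and Hu (2012) gave its functional version. Shao (1997) obtained logarithmic moderate deviation asymptotics and a law of the iterated logarithm for $S_n/V_n$. Bertoin (1998) proved Darling--Erd\H{o}s theorems for the deterministically normalized maximum $\max_{k\le n}k^{-1/\alpha}S_k$, $\alpha\neq1$. In change-point analysis, Aue, Berkes and Horv\'ath (2008) and Berkes, Horv\'ath and Schauer (2011) established weak convergence of permuted and of trimmed CUSUM processes. We know of no limit law for $T_n$ under (\ref{RV}), nor of one for $\max_{k\le n}S_k/V_k$.

Choose $d_n$ so that $nH(d_n)=1$. The standard error of a mean of $k$ observations is of order $d_k/k$. Hence, for an uneven split, the denominator in (\ref{T}) is governed by the shorter sample if $\alpha>1$, by the longer sample if $\alpha<1$, and by both if $\alpha=1$. The three cases turn out to have quite different answers. Put
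\[
\nu(dy)=\alpha\{pI(y>0)+qI(y<0)\}|y|^{-\alpha-1}dy,\qquad \mu(y)=EXI(|X|\le y).
\]

For $\alpha<1$ there is no Darling--Erd\H{o}s phenomenon.

\begin{thm}\label{th1}
Assume $H_0$ and (\ref{RV}) with $0<\alpha<1$. Let $\zeta$ be the strictly stable L\'evy process with L\'evy measure $\nu$, and let $[\zeta]$ be its quadratic variation. Then
\[
T_n\dto\sup_{0<t<1}\frac{\zeta(t)-t\zeta(1)}{\{(1-t)^2[\zeta](t)+t^2([\zeta](1)-[\zeta](t))\}^{1/2}},
\]
and the supremum is finite a.s.
\end{thm}

At $\alpha=1$ the statistic diverges, but its fluctuations come from the standard error of the longer sample. Let $\NN$ be a standard normal random variable.

\begin{thm}\label{th2}
Assume $H_0$ and (\ref{RV}) with $\alpha=1$, and suppose that $yH(y)\to2c_0\in(0,\infty)$.

{\rm (i)} If $p\ne q$, then
\[
T_n/\log n\dto(2/\pi)^{1/2}\,|p-q|\,|\NN| .
\]

{\rm (ii)} Suppose that $p=q$, that $\mu$ is bounded, and that for both signs
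\begin{equation}\label{C}
yP(\pm X>y)=c_0+o\big((\log\log\log y)^{-1/2}\big),\qquad y\to\infty .
\end{equation}
Let $x_n>1$ solve $x_n^2\log(2e^{-1/2}x_n\log x_n)=\log\log n$, so that $x_n^2\sim2\log\log n/\log\log\log n$. Then
\[
(\log\log\log n)\Big(\frac{T_n}{x_n}-1\Big)\dto\log|\NN| .
\]
\end{thm}

Every Cauchy law satisfies the conditions of (ii).

Our main result concerns $1<\alpha<2$, where the mean is finite. Put $g(y)=y-y^2/2$ and
\[
\psi_\pm(s)=\int\big(e^{sg(\pm y)}-1\mp sy\big)\,\nu(dy),\qquad \operatorname{Re}s>0 .
\]
On $(0,\infty)$ the function $\psi_\pm(s)/s$ is continuous and strictly increasing, and by monotone convergence its range is $\mathbb R$. So it has a unique zero $\theta_\pm$. We write $\theta_*=\min(\theta_+,\theta_-)$.

Let $\xi_\pm$ be the L\'evy process with $Ee^{is\xi_\pm(1)}=\exp\psi_\pm(\theta_\pm+is)$. Its L\'evy measure is the image of $e^{\theta_\pm g(\pm y)}\nu(dy)$ under $y\mapsto g(\pm y)$. Thus it has unbounded variation and no jump exceeding $1/2$, and its mean $\psi_\pm'(\theta_\pm)$ is positive and finite. Its overshoot $\chi_\pm(w)$ at the first passage above $w$ therefore converges in distribution as $w\to\infty$ (cf.\ Bertoin and Doney (1994), and Bertoin, van Harn and Steutel (1999)). Define
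\begin{equation}\label{kappa}
\kappa_\pm=\lim_{w\to\infty}E\exp(-\theta_\pm\chi_\pm(w))\in[e^{-\theta_\pm/2},1].
\end{equation}
The constants $\theta_\pm$ and $\kappa_\pm$ depend only on $\alpha$ and $p$.

The law of $X$ itself enters through the positive root $s=\theta_\pm(z)$ of
\[
E\exp\{s\,g(\pm(X-EX)/z)\}=1,
\]
which exists and is unique for large $z$ (see Lemma \ref{l2}). Put
\[
\Lambda_n^\pm(u)=\kappa_\pm\Big(\frac{\theta_\pm u}{\pi}\Big)^{1/2}\int_{\log n}^{d_n}e^{-u\theta_\pm(z)}\frac{dz}{z},\qquad \Lambda_n=\Lambda_n^++\Lambda_n^- .
\]

\begin{thm}\label{th3}
Assume $H_0$ and (\ref{RV}) with $1<\alpha<2$. For large $n$, let $u_n$ be the largest root of $\Lambda_n(u)=1$. Then $u_n\sim\theta_*^{-1}\log\log n$, and
\[
\lim_{n\to\infty}P\Big(\theta_*\sqrt{2u_n}\,\big(T_n-\sqrt{2u_n}\big)\le t\Big)=\exp(-e^{-t}),\qquad t\in\mathbb R .
\]
\end{thm}

No condition is placed on the slowly varying part of $H$. Under a mild one the norming becomes explicit.

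\begin{cor}\label{c1}
In Theorem \ref{th3}, suppose that $y^\alpha P(\pm X>y)=c_\pm+o(1/\log\log y)$ with $c_++c_->0$. Put $\kappa=\alpha^{-1}\{\kappa_+I(\theta_+=\theta_*)+\kappa_-I(\theta_-=\theta_*)\}$. Then
\[
\lim_{n\to\infty}P\big(a(n)\,\theta_*^{1/2}\,T_n\le t+b(n)\big)=\exp(-\kappa e^{-t}),\qquad t\in\mathbb R .
\]
\end{cor}

We can also say what happens when critical values are taken from (\ref{CH}).

\begin{cor}\label{c2}
For $1<\alpha<2$ the number
\[
\beta(\alpha)=\frac{\int_0^\infty(1-e^{-y^2/2}\cosh y)\,y^{-\alpha-1}dy}{\int_0^\infty(y-e^{-y^2/2}\sinh y)\,y^{-\alpha-1}dy}
\]
lies in $(0,1)$. Under the conditions of Theorem \ref{th3}, for every $t$, the probability $P(a(n)T_n>t+b(n))$ tends to $0$ if $|p-q|<\beta(\alpha)$, and to $1$ if $|p-q|>\beta(\alpha)$.
\end{cor}

{\bf Remark 1.} Setting formally $\alpha=2$ and $\theta_\pm=\kappa_\pm=1$ in Corollary \ref{c1} gives (\ref{CH}). By Corollary \ref{c2}, for Pareto observations of any index $1<\alpha<2$, the test based on (\ref{CH}) reports a non-existent change with probability tending to one.

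{\bf Remark 2.} The proof also gives a Darling--Erd\H{o}s theorem for self-normalized sums. If $EX=0$, then Theorem \ref{th3} holds with $\max_{k\le n}S_k/V_k$, $\Lambda_n^+$ and $\theta_+$ in place of $T_n$, $\Lambda_n$ and $\theta_*$ (see Lemma \ref{l4}). The exponent $\theta_+$ is not new. It goes back to Logan {\it et al.} (1973), and Shao's (1997) law of the iterated logarithm reads $\limsup S_n/(a(n)V_n)=\theta_+^{-1/2}$ a.s. A limit law requires crossing probabilities up to a factor $1+o(1)$, rather than their logarithms.

{\bf Remark 3.} Following Shao (1997), we write a self-normalized sum as the envelope of a family of random walks. The mixture of likelihood ratios in Lemma \ref{l3} is the device of Robbins and Siegmund (1970), which de la Pe\~na, Klass and Lai (2004) applied to self-normalized processes. Evaluating it by Laplace's method and a limiting overshoot is the idea of the nonlinear renewal theory of Lai and Siegmund (1977).

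{\bf Remark 4.} Continuity of the distribution cannot simply be dropped from Theorem \ref{th3}. If $X$ has an atom at some $y>EX$, then $D_2=0$ on the event $\{X_1=X_2=y\}$, and there $T_{2,n}$ grows like a power of $n$. The same proviso applies to (\ref{CH}).

\medskip
Theorems \ref{th1} and \ref{th3} cover all continuous laws satisfying (\ref{RV}) with $\alpha\ne1$. Theorem \ref{th2} covers only part of the case $\alpha=1$, and we leave the rest open.

\medskip
{\bf Question.} Which limit laws can $T_n$ have when $yH(y)$ is slowly varying without a finite positive limit, or when $p=q$ and $\mu$ is unbounded?

\section{Proofs of Theorems \ref{th1}--\ref{th3}}

We write $L=\log n$ and $K_n=\exp(L^{1/2})$. Positive constants $C,c$ may change from line to line, and ``w.h.p.'' means with probability tending to one. Karamata's theorem and Potter's bounds are used as in Bingham, Goldie and Teugels (1987, Sections 1.5 and 1.6).

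Increasing affine maps of the data leave $T_{k,n}$ unchanged. So we take $EX=0$ when $\alpha>1$, and $c_0=1$ in Theorem \ref{th2}. Replacing $(X_1,\dots,X_n)$ by $(-X_n,\dots,-X_1)$ turns $T_{k,n}$ into $T_{n-k,n}$. We call this {\it reflection}.

For $y\ge1$, Karamata's theorem and truncation at $y$ give
\begin{equation}\label{V}
EX^2I(|X|\le y)\le Cy^2H(y),\qquad P(V_k>y)\le CkH(y).
\end{equation}
Except in the setting of Theorem \ref{th2}(i), we also have $|\mu(y)|\le CyH(y)$. Kolmogorov's inequality then gives
\begin{equation}\label{SV}
P\Big(\max_{j\le k}|S_j|+V_k>y\Big)\le CkH(y),\qquad k\ge1,\ y\ge1 .
\end{equation}

Let $\gamma_n=\mu(n)$ in Theorem \ref{th2}, and $\gamma_n=0$ otherwise. The classical joint convergence of sums and sums of squares (cf.\ Logan {\it et al.} (1973), and Cs\"org\H{o} and Hu (2012)) and Skorokhod's theorem (Kallenberg (2002), Theorem 16.14) give
\begin{equation}\label{FCLT}
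\big((S_{[nt]}-[nt]\gamma_n)/d_n,\ V_{[nt]}^2/d_n^2\big)\dto\big(\zeta(t),[\zeta](t)\big)
\end{equation}
in the $J_1$ topology on $[0,1]$. Here $\zeta$ is a stable process with L\'evy measure $\nu$, strictly stable if $\alpha\neq1$. Since $[\zeta]$ is strictly increasing, it follows that, uniformly in $k\le n/2$,
\begin{equation}\label{long}
\bar X_k'-\gamma_n=O_P(d_n/n),\qquad D_k'=O_P(d_n^2/n^2),\qquad 1/D_k'=O_P(n^2/d_n^2),
\end{equation}
and that
\begin{equation}\label{long2}
\max_{k\le n/K_n}|n^2D_k'/V_n^2-1|=o_P(1).
\end{equation}

Finally, for $z>0$ define the random walk
\[
W_k(z)=\sum_{i\le k}g(X_i/z)=\frac{S_k}{z}-\frac{V_k^2}{2z^2},\qquad k\ge0,
\]
and observe that
\begin{equation}\label{mono}
W_k(rz)\ge W_k(z)/r,\qquad r\ge1 .
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
For $0<\ep<1/2$ let $T_n(\ep)$ be the maximum of $T_{k,n}$ over $[\ep n]\le k\le[(1-\ep)n]$. By (\ref{FCLT}), it converges in distribution to the supremum in the theorem restricted to $[\ep,1-\ep]$.

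Fix $\alpha'\in(\alpha,1)$ and $\delta\in(0,1)$. As $d_n/n\to\infty$, (\ref{SV}) and Potter's bounds give, for large $n$,
\[
P\Big(\max_{k\le\ep n}\frac{|S_k|+V_k}{k}>\frac{\delta d_n}{n}\Big)
\le C\sum_{1\le 2^j\le2\ep n}2^jH\Big(\frac{\delta2^{j-1}d_n}{n}\Big)\le C\delta^{-\alpha'}\ep^{1-\alpha'} .
\]
Combine this with $D_k\le2V_k^2/k^2$, (\ref{FCLT}) and the continuity of $\zeta$ at $0$. We obtain that $\max_{2\le k\le\ep n}|T_{k,n}+S_n/V_n|\to0$ in probability, as $n\to\infty$ and then $\ep\to0$. By reflection, $T_{k,n}$ is uniformly close to $S_n/V_n$ at the other end. Hence $T_n-T_n(\ep)\to0$ in the same sense. Therefore $T_n$ is tight, and its limit is the increasing limit of the restricted suprema. \hfill$\Box$

\medskip
In the setting of Theorem \ref{th2},
\[
Ee^{-sV_n^2/n^2}\to\exp\Big(-2\int_0^\infty(1-e^{-sy^2})y^{-2}dy\Big)=e^{-2\sqrt{\pi s}},\qquad s>0.
\]
Since $Ee^{-s/\NN^2}=e^{-\sqrt{2s}}$, this means that
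\begin{equation}\label{normal}
\sqrt{2\pi}\,n/V_n\dto|\NN| .
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{th2}(i).}
Integration by parts gives $\mu(y)\sim2(p-q)\log y$. Let $\tilde k$ be the least power of $2$ with $\tilde k\ge k$. By (\ref{V}) and the inequalities of Kolmogorov and Markov, each of the events
\[
\max_{k\le2^j}\Big|\sum_{i\le k}\big(X_iI(|X_i|\le2^j)-\mu(2^j)\big)\Big|>r2^j,\qquad
\sum_{i\le2^j}I(|X_i|>2^j)>r^2
\]
has probability at most $C/r^2$. We sum over $j$ and bound the terms with $|X_i|>2^j$ by the Cauchy--Schwarz inequality. As $m\to\infty$, this yields
\begin{equation}\label{skew}
\max_{k\le m}\frac{|\bar X_k-\mu(\tilde k)|}{1+V_k/k}=O_P\big((\log m)^{1/2}\big).
\end{equation}
Applying (\ref{V}) along the powers of $2$ gives $\max_{k\le m}V_k/k=O_P(\log m)$. Hence $\max_{k\le m}|\bar X_k|=O_P((\log m)^{3/2})$.

In particular $\bar X_k-\mu(\tilde k)=o_P(L)$ uniformly in $k\le L^3$. Uniformly in $L^3<k\le n$ we have $V_k^2/k^2\le D_k+\bar X_k^2/k\le D_k+O_P(1)$. Thus (\ref{long}) and (\ref{skew}) imply
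\begin{equation}\label{skew2}
T_{k,n}=\frac{2(q-p)\log(n/k)}{(D_k+D_k')^{1/2}}+o_P(L)\qquad\text{uniformly in }2\le k\le n/2 .
\end{equation}

By reflection we may suppose that $q>p$. The reflected form of (\ref{skew2}) then shows that $\max_{k\ge n/2}T_{k,n}\le o_P(L)$. The range $n/K_n\le k\le n/2$ also contributes $o_P(L)$. So, by (\ref{long2}),
\[
T_n/L\le2(q-p)n/V_n+o_P(1).
\]
On the other hand, for every fixed $m$,
\[
T_n/L\ge2(q-p)\Big(\min_{2\le k\le m}D_k+V_n^2/n^2\Big)^{-1/2}+o_P(1).
\]
By (\ref{normal}), $P(V_k/k<\ep\text{ i.o.})>0$ for each $\ep>0$. The zero-one law gives $\liminf V_k/k=0$, and hence $\inf_kD_k=0$, a.s. Letting $m\to\infty$, we get $T_n/L=2(q-p)n/V_n+o_P(1)$, and (\ref{normal}) completes the proof. \hfill$\Box$

\medskip
For part (ii) we first replace the standard error of the longer sample by a constant $v>0$. Put
\[
Z_k(v)=\frac{S_k^+}{(V_k^2+k^2v^2)^{1/2}},\qquad\text{so that}\qquad Z_k(v)^2=\sup_{z>0}\{2W_k(z)-(kv/z)^2\}.
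\]

\begin{lemma}\label{l1}
Under the conditions of Theorem \ref{th2}(ii), for each fixed $v>0$,
\begin{gather}
\max\{Z_k(v):k\le K_n\text{ or }n/K_n\le k\le n\}\le0.9\,x_n\quad\text{w.h.p.},\label{Za}\\
2\log x_n\Big(x_n^{-1}\max_{K_n\le k\le n/K_n}Z_k(v)-1\Big)\stackrel{P}{\rightarrow}t_0:=\log(\sqrt{2\pi}/v).\label{Zb}
\end{gather}
\end{lemma}

\noindent{\bf Proof.} Write $Y=X/z$, and note that $2g(y)=1-(y-1)^2$. For $r=0,1,2$ and $s\ge1$ put
\[
f_r(y)=\{s(y-1)^2\}^re^{-s(y-1)^2}I(y>1/4),\qquad \omega_r(z,s)=zEf_r(Y).
\]
The total variation of $f_r$ is bounded uniformly in $s$. By (\ref{C}) and integration by parts, $\omega_r(z,s)$ differs from $\int f_r(y)y^{-2}dy$ by $o((\log\log\log z)^{-1/2})$. Since $2\log x_n\sim\log\log\log n$, we conclude that, for $s\sim\log x_n$,
\begin{equation}\label{omega}
\omega_r(z,s)=(\Gamma(r+1/2)+o(1))\,s^{-1/2}\qquad\text{uniformly in } z\ge K_nL^{-3}.
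\end{equation}
Next, $e^{2sg(y)}\le1+2sy+4s^2y^2e^{s/2}$ for $|y|\le1/4$, and $e^{2sg(y)}\le1$ for $y<0$. As $\mu(y)$ and $yH(y)$ are bounded on $(0,\infty)$, for all $z>0$ and $s\ge1$ we have
\begin{equation}\label{mgf}
z\big(Ee^{2sg(Y)}-1\big)\le Cs^2e^{s/2}+e^s\omega_0(z,s)\le Ce^s .
\end{equation}
By (\ref{SV}) along the powers of $2$, the event $\Omega=\{|S_k|+V_k\le L^2k\text{ for all }k\le n\}$ occurs w.h.p.

{\it Upper bounds.} Let $x$ be of the order of $x_n$, and put $\ell=\log x$, $\rho=1+1/x$. Suppose that $\Omega$ occurs and that $Z_k(v)>x$ for some $k\in[A,B]\subset[1,n]$. With $z=(V_k^2+k^2v^2)/S_k$ we have
\[
2W_k(z)>x^2+(kv/z)^2,\qquad x/(L^2+v)\le k/z\le L^2/v^2 .
\]
Round $k$ and $z$ up to integer powers $k'$ and $z'$ of $\rho$, and put $\lambda=k'/z'$. By (\ref{mono}),
\begin{equation}\label{grid}
2\max_{j\le k'}W_j(z')>\rho^{-3}(x^2+\lambda^2v^2).
\end{equation}
The number of possible pairs $(k',z')$ is at most $Cx^2(\log L)(1+\log(B/A))=e^{o(x^2)}(1+\log(B/A))$.

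Let $\Psi>0$ be an upper bound for the left side of (\ref{mgf}) at $z'$. Then $\exp(2sW_j(z')-j\Psi/z')$ is a supermartingale in $j$. Hence (\ref{grid}) has probability at most
\begin{equation}\label{chern}
\exp\{\lambda\Psi-s\rho^{-3}(x^2+\lambda^2v^2)\}\le\exp\Big\{\frac{\rho^3\Psi^2}{4sv^2}-\frac{sx^2}{\rho^3}\Big\}.
\end{equation}
For $x=0.9x_n$, $s=\ell$ and $\Psi=Cx$, the last bound is $L^{-0.81+o(1)}$. Both ranges in (\ref{Za}) have $\log(B/A)\le L^{1/2}$, so (\ref{Za}) follows.

From now on let $x=x_n(1+t/(2\log x_n))$ with $t$ fixed. By the definition of $x_n$,
\begin{equation}\label{rate}
\mathcal I:=x^2\big\{\log\big(\sqrt{2/\pi}\,vx\ell\big)-\tfrac12\big\}=\log L+(t-t_0+o(1))x^2 .
\end{equation}
Take $e^s=\sqrt{2/\pi}\,vx\ell$. For $k\ge K_n$, (\ref{omega}) and (\ref{mgf}) allow $\Psi\sim e^s(\pi/s)^{1/2}$. Then $\Psi^2/(4sv^2)\sim x^2/2$, and the right side of (\ref{chern}) is $\exp(-\mathcal I+o(x^2))$. Consequently, if $t>t_0$, then $\max_{K_n\le k\le n}Z_k(v)\le x$ w.h.p.

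{\it Lower bound.} We show that
\begin{equation}\label{low}
P(Z_k(v)>x)\ge\exp(-\mathcal I-o(x^2))\qquad\text{uniformly in }n^{1/4}\le k\le n^{1/2}.
\end{equation}
Fix $\delta\in(0,1)$ and put
\[
\lambda=\frac{x}{v\sqrt{2\ell}},\qquad z=\frac k\lambda,\qquad Y_i=\frac{X_i}{z},\qquad N=\Big\lceil x^2\Big(1+\frac{1+2\delta}{\ell}\Big)\Big\rceil .
\]
Let $F$ be the event that the following three conditions hold.
\begin{itemize}
\item Exactly $N$ of $Y_1,\dots,Y_k$ exceed $1/4$, and the others lie in $[-1/4,1/4]$.
\item The sum $\Sigma$ of $\ell(Y_i-1)^2$ over those $N$ indices is at most $(1+\delta)N/2$.
\item The sum of $g(Y_i)$ over the other indices is at least $-x$.
\end{itemize}
On $F$, for large $n$,
\[
2W_k(z)\ge N-\frac{(1+\delta)N}{2\ell}-2x=x^2+\frac{x^2}{2\ell}(1+3\delta+o(1))>x^2+\lambda^2v^2,
\]
and so $Z_k(v)>x$.

To estimate $P(F)$, fix the set of $N$ indices. Under the law of $Y$ reweighted proportionally to $e^{-\ell(Y-1)^2}I(Y>1/4)$, the variable $\ell(Y-1)^2$ has mean $1/2+o(1)$ and bounded variance, by (\ref{omega}). Under the product of these laws, $|\Sigma-N/2|\le\delta N/2$ w.h.p. Undoing the reweighting, the conditions on these $N$ variables have probability at least $\frac12(\omega_0(z,\ell)/z)^Ne^{(1-\delta)N/2}$.

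The other variables all lie in $[-1/4,1/4]$ with probability $e^{-O(\lambda)}$. Given this, the sum of their $g(Y_i)$ has mean and variance $O(\lambda)=o(x)$, so it exceeds $-x$ w.h.p. As $\binom kNz^{-N}\sim\lambda^N/N!$, we get
\[
\log P(F)\ge N\log\frac{e\lambda\,\omega_0(z,\ell)}{N}+\frac{(1-\delta)N}{2}-o(x^2).
\]
Here $\lambda\omega_0(z,\ell)/N\sim(\sqrt{2/\pi}\,vx\ell)^{-1}$. The right side is therefore $-\mathcal I-(5\delta/2+o(1))x^2$, which proves (\ref{low}).

Now consider the integers $k_j=\lceil n^{1/4}\rceil[L]^{4j}$ not exceeding $n^{1/2}$. They determine $Le^{-o(x^2)}$ independent blocks $(X_i:k_{j-1}<i\le k_j)$. If $t<t_0$, then by (\ref{rate}) and (\ref{low}), w.h.p.\ the statistic $Z(v)$ of some block exceeds $x$. On $\Omega$, adjoining the first $k_{j-1}$ observations changes its numerator and denominator by $O(k_j/L^2)$, while the denominator is at least $k_jv/2$. Thus $Z_{k_j}(v)>x-1$ for some $j$, w.h.p., and (\ref{Zb}) follows. \hfill$\Box$

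\medskip\noindent{\bf Proof of Theorem \ref{th2}(ii).}
Put $Z_k^*=Z_k(\sqrt{D_k'})$. Since $Z_k(v)$ is non-increasing in $v$, Lemma \ref{l1} and (\ref{long}) give $\max_{k\le n/2}Z_k^*=O_P(x_n)$. We claim that
\begin{equation}\label{red}
\max_{2\le k\le n/2}|T_{k,n}^+-Z_k^*|=O_P(\log x_n).
\end{equation}
By (\ref{long}), deleting $\bar X_k'$ from the numerator of $T_{k,n}$ causes an error $O_P(1)$. For $k\le x_n^3$ both terms in (\ref{red}) are then uniformly $O_P(\log x_n)$, by (\ref{SV}) along the powers of $2$. For $k>x_n^3$ with $S_k>0$, the identity $k^2D_k=V_k^2+(V_k^2-S_k^2)/(k-1)$ gives
\[
\Big|\frac{k^2(D_k+D_k')}{V_k^2+k^2D_k'}-1\Big|\le\frac{1+Z_k^{*2}}{k-1}=O_P(1/x_n).
\]
This proves (\ref{red}).

The left side of (\ref{Zb}) is monotone in $v$ and its limit is continuous. So (\ref{Zb}) holds uniformly on compact subsets of $(0,\infty)$, and $v$ may be taken random. From (\ref{long}), (\ref{long2}), (\ref{Za}) and (\ref{red}) we obtain
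\[
2\log x_n\Big(x_n^{-1}\max_{2\le k\le n/2}T_{k,n}-1\Big)=\log(\sqrt{2\pi}\,n/V_n)+o_P(1).
\]
Reflection does not change $V_n$, so the maximum over $k\ge n/2$ satisfies the same relation. Now apply (\ref{normal}). \hfill$\Box$

\medskip
Three lemmas prepare the proof of Theorem \ref{th3}. From here on $1<\alpha<2$. In the lemmas we drop the subscript $+$ from $\psi_+,\theta_+,\theta_+(z),\xi_+$ and $\chi_+$. Put
\[
Q_k=\frac{(S_k^+)^2}{2V_k^2}=\sup_{z>0}W_k(z).
\]
Since $g\le1/2$, we have $Q_{k+1}\le Q_k+1/2$. If $S_k>0$, then
\begin{equation}\label{par}
W_k(z)=Q_k\{1-(\hat z_k/z-1)^2\},\qquad\text{where }\hat z_k=V_k^2/S_k .
\end{equation}
For $J\subset(0,\infty)$ write $|J|=\int_Jdz/z$ and $M(J)=\sup_{k\ge0}\sup_{z\in J}W_k(z)$.

Suppose that $f_z\to f$ locally uniformly as $z\to\infty$, where $f$ is continuous and $|f_z(y)|\le C\min(|y|,y^2)$. Then (\ref{RV}) and Karamata's theorem give
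\begin{equation}\label{vague}
Ef_z(X/z)/H(z)\to\int f\,d\nu .
\end{equation}
Also, by Potter's bounds, $H(rz)\le2H(z)/r$ for all $r\ge1$ and all large $z$.

\begin{lemma}\label{l2}
The root $\theta(z)$ exists and is unique for large $z$, and $\theta(z)\to\theta$. For each $\ep\in(0,\theta)$ there are $z_0,C,c$ such that $M((0,z_0])<\infty$ a.s.\ and, for all intervals $J\subset[z_0,\infty)$ and all $z\ge z_0$, $w>0$, $r\ge1$, $k\ge1$,
\begin{gather}
P(M(J)>w)\le C(1+|J|)e^{-(\theta-\ep)w},\label{crude}\\
P\big(W_j(y)>0\text{ for some }j\ge k,\ y\le z\big)\le e^{-ckH(z)},\label{late}\\
P\Big(\max_{j\le k}\sup_{y\ge rz}|W_j(y)|>2r^{-1/2}\Big)\le CkH(z)r^{-1/2}.\label{early}
\end{gather}
\end{lemma}

\noindent{\bf Proof.} The function $s\mapsto(Ee^{sg(X/z)}-1)/(sH(z))$ is continuous and strictly increasing. By $EX=0$ and (\ref{vague}), it converges pointwise to $\psi(s)/s$. This proves the first assertion.

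As $\exp(\theta(z)W_k(z))$ is a martingale with mean one, $P(\sup_kW_k(z)>w)\le e^{-\theta(z)w}$. Rounding $z$ up to a geometric grid with ratio close to $1$ and using (\ref{mono}) gives (\ref{crude}).

Since $\psi(\theta/2)<0$, we have $Ee^{\theta g(X/z)/2}\le e^{-cH(z)}$ for large $z$. By (\ref{mono}), $W_j(y)>0$ implies $W_j(z)>0$ when $y\le z$. So (\ref{late}) follows from the maximal inequality for the supermartingale $e^{\theta W_j(z)/2}$, $j\ge k$. Together with $W_j\le j/2$, it shows that $M((0,z_0])<\infty$ a.s. Finally, (\ref{early}) follows from (\ref{SV}) with $y=r^{1/2}z$. \hfill$\Box$

\medskip
In the next two lemmas, $u=u(n)$ is any sequence with
\begin{equation}\label{u}
\liminf_{n\to\infty}u/\log L\ge1/\theta .
\end{equation}
Put $h=\exp(L^{1/4})$, $z_i=K_n^i$ and $J_i=[z_ih,z_{i+1}/h]$ for $1\le i\le i_n$, where $i_n$ is the largest $i$ with $z_{i+1}\le d_n/K_n^2$. Then $i_n=O(L^{1/2})$ and $|J_i|\le L^{1/2}$. Moreover,
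\begin{equation}\label{gaps}
[1,d_nK_n]\setminus\textstyle\bigcup_iJ_i\ \text{ consists of $O(L^{1/2})$ intervals $J$, with }\sum|J|=O(L^{3/4}).
\end{equation}

\begin{lemma}\label{l3}
As $n\to\infty$, we have $\max_iP(M(J_i)>u)=O(e^{-\theta u/3})$ and
\[
\sum_{i\le i_n}P(M(J_i)>u)=(1+o(1))\Lambda_n^+(u)+o(1).
\]
\end{lemma}

\noindent{\bf Proof.} By (\ref{u}), $L^{1/2}\le e^{(\theta/2+o(1))u}$. So the first assertion follows from (\ref{crude}).

Let $J=J_i$; all estimates below are uniform in $i$. Define
\[
\tau=\inf\{k:Q_k>u,\ \hat z_k\in J\}.
\]
By (\ref{par}), $\{\tau<\infty\}\subset\{M(J)>u\}$, and on the difference of these events $\sup_kW_k(z)>u$ at an endpoint $z$ of $J$. Hence
\begin{equation}\label{ends}
0\le P(M(J)>u)-P(\tau<\infty)\le L^{-1+o(1)} .
\end{equation}

Let $P_z$ be the law under which the $X_j$ are i.i.d.\ with distribution $e^{\theta(z)g(x/z)}P(X\in dx)$. Its density on $\sigma(X_1,\dots,X_k)$ is $e^{\theta(z)W_k(z)}$. Put
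\[
G_k=\int_Je^{\theta(z)(W_k(z)-u)}\frac{dz}{z}.
\]
Writing $P(\tau=k)=E(G_k/G_k;\tau=k)$ and using Fubini's theorem, we get
\begin{equation}\label{mix}
P(\tau<\infty)=\int_Je^{-u\theta(z)}E_z(G_\tau^{-1};\tau<\infty)\frac{dz}{z}.
\end{equation}
By (\ref{par}), on $\{\tau<\infty\}$,
\begin{equation}\label{G}
G_\tau=\int_{\{s:\ \hat z_\tau e^s\in J\}}\exp\big\{\theta(\hat z_\tau e^s)\big(Q_\tau-u-Q_\tau(e^{-s}-1)^2\big)\big\}\,ds\ \ge\ cu^{-1/2}.
\end{equation}
Indeed, the range of integration contains $[0,u^{-1/2}]$ or $[-u^{-1/2},0]$, and there $Q_\tau\{1-(e^{-s}-1)^2\}-u\ge-u(e^{-s}-1)^2\ge-C$.

Let $J^\circ=\{z:[z/e,ez]\subset J\}$. We shall prove that
\begin{equation}\label{key}
E_z(G_\tau^{-1};\tau<\infty)=(\kappa_++o(1))(\theta u/\pi)^{1/2}\qquad\text{uniformly in }z\in J^\circ .
\end{equation}
Since $u^{1/2}e^{-u\theta(z)}\le L^{-1+o(1)}$ uniformly in $z\ge L$, the lemma then follows from (\ref{gaps})--(\ref{key}). It suffices to prove (\ref{key}) along arbitrary sequences $i=i(n)$ and $z=z(n)\in J_i^\circ$. In the rest of this proof, convergence in probability and ``w.h.p.'' refer to $P_z$.

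{\it Step 1: the position of $\hat z_k$.} By scaling, $\int(e^{\theta g(ry)}-1-\theta ry)\nu(dy)=r^\alpha\psi(\theta)=0$ for all $r>0$. Differentiation at $r=1$ gives
\[
\int y(e^{\theta g(y)}-1)\,\nu(dy)=\int y^2e^{\theta g(y)}\,\nu(dy)=:m>0 .
\]
With $Y=X/z$, it follows from $EX=0$ and (\ref{vague}) that
\begin{equation}\label{mom}
E_zY\sim mH(z),\qquad E_zY^2\sim mH(z),\qquad E_zY^4=O(H(z)).
\end{equation}
Let $k_0=\lceil u^{1/2}/H(z)\rceil$. As $k_0H(z)\to\infty$, the H\'ajek--R\'enyi inequality shows that $S_k/(zkH(z))$ and $V_k^2/(z^2kH(z))$ both tend to $m$ in probability, uniformly in $k\ge k_0$. Thus w.h.p.\ $S_k>0$ for all $k\ge k_0$, and
\begin{equation}\label{zhat}
\sup_{k\ge k_0}|\hat z_k/z-1|\to0\ \text{ in probability},\qquad Q_{k_0}\le mu^{1/2}\ \text{ w.h.p.}
\end{equation}
Furthermore, by the first assertion of the lemma,
\[
P_z(\tau\le k_0)\le P_z\big(W_{k_0}(z)>mu^{1/2}\big)+e^{\theta(z)mu^{1/2}}P(\tau<\infty)\to0 .
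\]
For large $n$ we have $E_zg(Y)>0$, and so $Q_k\ge W_k(z)\to\infty$ $P_z$-a.s. Therefore, w.h.p.,
\begin{equation}\label{tau}
\tau=\inf\{k\ge k_0:Q_k>u\}<\infty,\qquad 0<Q_\tau-u\le1/2 .
\end{equation}

{\it Step 2: the overshoot.} By (\ref{vague}), $E_z(e^{isg(Y)}-1)/H(z)\to\psi(\theta+is)$ for real $s$. By Skorokhod's theorem, $W_{[t/H(z)]}(z)$ converges weakly to $\xi(t)$ in $D[0,\infty)$.

Fix $A\ge1$, and let $\sigma=\inf\{k\ge k_0:Q_k>u-A\}$ and $U_n=u-Q_\sigma$. By (\ref{zhat}), $U_n\in[A-1/2,A]$ w.h.p. Put $\Delta_j(y)=W_{\sigma+j}(y)-W_\sigma(y)$. Since $Q_k$ is the maximum of $W_k(\cdot)$, w.h.p.
\[
\Delta_j(\hat z_\sigma)\le Q_{\sigma+j}-Q_\sigma\le\Delta_j(\hat z_{\sigma+j})\qquad\text{for all }j\ge0 .
\]
For fixed $B$, the strong Markov property, (\ref{mom}) and Kolmogorov's inequality show that $(S_{\sigma+j}-S_\sigma)/z$ and $(V^2_{\sigma+j}-V^2_\sigma)/z^2$ are bounded in probability, uniformly in $j\le B/H(z)$. Hence, by (\ref{zhat}),
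\[
\max_{j\le B/H(z)}|Q_{\sigma+j}-Q_\sigma-\Delta_j(z)|\to0\quad\text{in probability}.
\]
The walk $\Delta_j(z)$ is a copy of $W_j(z)$ and is independent of $U_n$. So every subsequence has a further subsequence along which $(U_n,\,Q_{\sigma+[\cdot/H(z)]}-Q_\sigma)$ converges weakly to $(U,\xi)$, with $U\in[A-1/2,A]$ independent of $\xi$.

For each fixed $w>0$, the overshoot, as a function of the level and the path, is a.s.\ continuous at $(w,\xi)$. To see this, let $\eta$ be the limit, as $w'\uparrow w$, of the first passage times of $\xi$ above $w'$. Then $\xi(\eta)\ge w$. By quasi-left-continuity, a.s.\ either $\sup_{t<\eta}\xi(t)<w$ or $\xi$ is continuous at $\eta$. Also, having unbounded variation, $\xi$ exceeds $\xi(\eta)$ immediately after $\eta$ (Sato (1999), Theorem 47.1). These properties give the stated continuity.

Thus, by (\ref{tau}), $Q_\tau-u\dto\chi(U)$ along the further subsequence. Consequently
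\[
\limsup_{n\to\infty}\big|E_z(e^{-\theta(Q_\tau-u)};\tau<\infty)-\kappa_+\big|\le\sup_{w\ge A-1/2}\big|Ee^{-\theta\chi(w)}-\kappa_+\big| .
\]
Letting $A\to\infty$ and using (\ref{kappa}), we obtain
\begin{equation}\label{over}
E_z(e^{-\theta(Q_\tau-u)};\tau<\infty)\to\kappa_+ .
\end{equation}

{\it Step 3: Laplace's method.} By (\ref{zhat}), (\ref{tau}) and $z\in J^\circ$, w.h.p.\ the range of integration in (\ref{G}) contains $[-1/2,1/2]$, and $0<Q_\tau-u\le1/2$. For $|s|\ge2$ we have $(e^{-s}-1)^2>0.74$. This part of the integral is therefore at most $CL^{1/2}e^{-0.7\theta u}=o(u^{-1/2})$. As $\theta(\cdot)\to\theta$ uniformly on $J$, Laplace's method on $|s|<2$ gives
\[
(\theta u/\pi)^{1/2}G_\tau\,e^{-\theta(Q_\tau-u)}\to1\quad\text{in probability}.
\]
By (\ref{G}), $u^{-1/2}G_\tau^{-1}$ is bounded on $\{\tau<\infty\}$. So (\ref{key}) follows from (\ref{over}). \hfill$\Box$

\begin{lemma}\label{l4}
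If $n/K_n\le n'\le n$, then
\begin{equation}\label{one}
P\Big(\max_{k\le n'}Q_k\le u\Big)-\exp(-\Lambda_n^+(u))\to0 .
\end{equation}
Moreover,
\begin{equation}\label{edge}
\max\{Q_k:k\le K_n\text{ or }n/K_n\le k\le n\}\le\frac{3}{4\theta}\log L\quad\text{w.h.p.}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For $i\ge1$ put $k_i=\lceil1/H(z_i)\rceil$. Then $k_{i_n+1}\le n/K_n$ for large $n$. The random variables
\[
M_i=\max_{k_i\le k\le k_{i+1}}\sup_{z\in J_i}\big(W_k(z)-W_{k_i}(z)\big),\qquad1\le i\le i_n,
\]
are non-negative and independent.

Let $\delta=2h^{-1/2}$. We have $k_iH(z_i)\le2$ and $k_{i+1}H(z_{i+1}/h)\ge h/2$. By (\ref{early}) and (\ref{late}), outside an event of probability $Ch^{-1/2}$, for all $z\in J_i$,
\[
|W_k(z)|\le\delta\ \text{ for }k\le k_i,\qquad W_k(z)\le0\ \text{ for }k\ge k_{i+1}.
\]
In that case $|M_i-M(J_i)|\le\delta$ and $\max_{k\le n'}Q_k\ge M_i-\delta$.

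Now $i_nh^{-1/2}\to0$, and changing $u$ by $o(1)$ multiplies $\Lambda^+_n(u)$ by $1+o(1)$. Hence Lemma \ref{l3} remains true with $P(M_i>u\pm\delta)$ in place of $P(M(J_i)>u)$. By independence,
\[
P\Big(\max_iM_i\le u\pm\delta\Big)-\exp(-\Lambda_n^+(u))\to0 .
\]

To obtain (\ref{one}), it remains to show that w.h.p.\ $W_k(z)\le u$ for all $k\le n$ and $z\notin\bigcup J_i$. Take $\ep=\theta/10$ in Lemma \ref{l2}. For $z\le z_0$ use $M((0,z_0])<\infty$, and for $z\ge d_nK_n$ use (\ref{early}). By (\ref{crude}) and (\ref{gaps}), the remaining $z$ contribute a probability of at most $CL^{3/4}e^{-0.9\theta u}\to0$.

As to (\ref{edge}), for $k\le K_n$ the values $z\ge K_n^2$ are negligible by (\ref{early}), and the values $z\le z_0$ are negligible as before. For $n/K_n\le k\le n$, the values $z\le d_n/K_n^2$ and $z\ge d_nK_n$ are negligible by (\ref{late}) and (\ref{early}). There remain two intervals with $|J|=O(L^{1/2})$. For these, (\ref{crude}) gives the bound $CL^{1/2-0.675}\to0$. \hfill$\Box$

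\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
We first show that
\begin{equation}\label{main}
P\big(T_n\le\sqrt{2u}\big)-\exp(-\Lambda_n(u))\to0\qquad\text{whenever }u\sim\theta_*^{-1}\log L .
\end{equation}
For such $u$, Lemma \ref{l4} applies to both $X$ and $-X$. Put $R_k=S_k/V_k$. The same lemma at the level $2u$ gives $\max_{k\le n}R_k^2=O_P(\log L)$. We have
\begin{equation}\label{D}
k^2D_k=V_k^2\,\frac{k-R_k^2}{k-1}.
\end{equation}

By the strong law, $R_k^2/k\to0$ a.s. By continuity of the distribution, $D_k>0$ for all $k\ge2$ a.s. Also, (\ref{long}) gives $|T_{k,n}|\le|\bar X_k|/\sqrt{D_k}+O_P(1)$ uniformly in $k\le n/2$. Hence, by (\ref{D}) and by (\ref{edge}) for $X$ and $-X$,
\begin{equation}\label{edge2}
\max\{|T_{k,n}|:2\le k\le K_n\text{ or }n/K_n\le k\le n/2\}\le0.9\sqrt{2u}\quad\text{w.h.p.}
\end{equation}

For the middle range, put $y_k=2kL^2d_n/n$ and fix $\alpha'\in(1,\alpha)$. For $K_n/2\le k\le n/K_n$ and large $n$, Potter's bounds give
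\[
kH(y_k)\ge c\min\{k,\ (n/k)^{\alpha'-1}L^{-2\alpha'}\}\ge L,
\]
where the first term in the minimum covers bounded $y_k$. Therefore $P(V_k\le y_k)\le e^{-kH(y_k)}\le e^{-L}$. Applying this along the powers of $2$, we see that w.h.p.\ $V_k/k\ge L^2d_n/n$ for all $K_n\le k\le n/K_n$. With (\ref{long}) and (\ref{D}), this yields
\begin{equation}\label{mid}
\max_{K_n\le k\le n/K_n}|T_{k,n}-R_k|=o_P(1/L).
\end{equation}

Changing $\sqrt{2u}$ by $1/L$ changes $u$ by $o(1)$. So (\ref{one}), (\ref{edge}), (\ref{edge2}) and (\ref{mid}) show that the events $\{\max_{k\le n/2}T_{k,n}\le\sqrt{2u}\}$ and $\{\max_{k\le n/K_n}Q_k\le u\}$ differ by an event of vanishing probability. By reflection, the same holds for $k\ge n/2$, with $Q_k$ computed from $-X_n,-X_{n-1},\dots$. The two approximating events involve disjoint sets of observations, and are therefore independent. Now (\ref{one}) gives (\ref{main}).

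It remains to examine $\Lambda_n$. We have $\theta_\pm(z)\to\theta_\pm$ uniformly on $[L,d_n]$, and $\log d_n\sim L/\alpha$. Thus $\Lambda_n^\pm(r\log L)=L^{1-r\theta_\pm+o(1)}$ for fixed $r>0$. For large $n$, the continuous functions $\Lambda_n^\pm$ decrease strictly to $0$ on $[1/\theta_*,\infty)$. Hence $u_n$ exists, $u_n\sim\theta_*^{-1}\log L$, and a term $\Lambda_n^\pm(u_n)$ with $\theta_\pm>\theta_*$ tends to $0$. It follows that
\[
\Lambda_n(u_n+t/\theta_*+o(1))\to e^{-t}.
\]
Taking $\sqrt{2u}=\sqrt{2u_n}+t/(\theta_*\sqrt{2u_n})$ in (\ref{main}) completes the proof. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{c1}.}
The hypothesis is unaffected by centering. The functions $r_\pm(y)=y^\alpha P(\pm X>y)-c_\pm$ are bounded on $(0,\infty)$. For $s$ near $\theta_+$, the derivative of $y\mapsto e^{sg(y)}-1-sy$ is bounded in modulus by $C\min(|y|,1)$. Integration by parts gives
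\[
\big|z^\alpha(Ee^{sg(X/z)}-1)-(c_++c_-)\psi_+(s)\big|\le C\sum_\pm\int_0^\infty\min(y,1)y^{-\alpha}|r_\pm(zy)|\,dy .
\]
Splitting the integral at $y=z^{-1/2}$ shows that the right side is $o(1/\log\log z)$. Since $\psi_+'(\theta_+)>0$, we get $\theta_+(z)-\theta_+=o(1/\log\log z)$, and likewise for $\theta_-(z)$.

Let $u\sim\theta_*^{-1}\log L$. Then $u(\theta_\pm(z)-\theta_\pm)\to0$ uniformly in $z\ge K_n$, while the range $z\le K_n$ contributes $o(1)$ to $\Lambda_n(u)$. Hence
\[
\Lambda_n(u)=(\kappa+o(1))(\theta_*u/\pi)^{1/2}Le^{-\theta_*u}+o(1).
\]
For $\sqrt{2\theta_*u}=(t+b(n))/a(n)$ we have $\theta_*u=\log L+\frac12\log\log L-\frac12\log\pi+t+o(1)$. So $\Lambda_n(u)\to\kappa e^{-t}$, and (\ref{main}) applies. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{c2}.}
Let $A$ and $B$ be the numerator and the denominator of $\beta(\alpha)$. For $y>0$ we have $\cosh y<e^{y^2/2}$ and $e^{-y-y^2/2}>1-y$. These inequalities give $0<A<B$. Direct calculation shows that $\psi_\pm(1)=-\alpha\{A\pm(p-q)B\}$. Hence $\theta_*>1$ if $|p-q|<A/B$, and $\theta_*<1$ if $|p-q|>A/B$. By Theorem \ref{th3}, $T_n/a(n)\to\theta_*^{-1/2}$ in probability, whereas $(t+b(n))/a(n)^2\to1$. \hfill$\Box$

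\end{document}
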